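\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\lf}{\lfloor}
\newcommand{\rf}{\rfloor}
\newcommand{\dto}{\stackrel{\mathcal D}{\to}}
\newcommand{\cov}{\operatorname{cov}}

\begin{document}

\title[The null limit of R\'enyi statistics]{Necessary and sufficient conditions for the null limit of change point statistics of R\'enyi type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Horv\'ath, Miller and Rice (2020) derived the null limit of the R\'enyi change point statistic from a Gaussian approximation with a polynomial rate. A necessary and sufficient condition is given here. For stationary strongly mixing errors, with no assumption on moments or on the mixing rate, their limit theorem holds if and only if Donsker's theorem holds. No other nonzero limit with finite variance can occur under their normalization. Mixing may be replaced by a weaker condition that covers every stationary sequence allowed in the original theorem, but it cannot simply be dropped. The main tool is a H\'ajek--R\'enyi type bound that uses only the medians of the maximal partial sums. It also gives the limit for heavy tailed errors, and critical values that are asymptotically exact even when no limit distribution exists.
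\end{abstract}

\maketitle

\section{Introduction}

This paper asks for which error sequences the R\'enyi change point test has the null distribution from which its critical values are computed. The test is due to Horv\'ath, Miller and Rice (2020), who named it after the weighted empirical processes of R\'enyi (1953). It maximizes the difference between the sample means before and after a candidate date. Only $t_T=o(T)$ of the $T$ dates are discarded at each end, which makes the test sensitive to early and late changes. The statistic therefore involves the partial sums on all scales between $t_T$ and $T$, whereas a functional central limit theorem controls only a bounded range of scales at a time.

Earlier work closes this gap with additional assumptions. Horv\'ath, Miller and Rice (2020) require that the partial sums from the two ends can be approximated, at a polynomial rate, by independent Wiener processes. Approximations of this kind also underlie the extensions to heteroscedastic regression in Horv\'ath, Miller and Rice (2021), to random coefficient autoregressions in Horv\'ath and Trapani (2023), and the account in Horv\'ath and Rice (2024). They are verified from more than two moments and a rate of decay of the dependence. For one end of a sample of independent, identically distributed variables, finite variance is enough; see M\"uller (1968) and Hjort and Fenstad (1992). In that case the large scales are controlled by the inequality of H\'ajek and R\'enyi (1955). For dependent data, an inequality of this type is often assumed in addition to the functional central limit theorem, as in Kirch and Tadjuidje Kamgaing (2015).

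We show that for stationary strongly mixing errors no addition is needed. The limit theorem of Horv\'ath, Miller and Rice is equivalent to Donsker's theorem, however slow the mixing is and whether or not any moment exists. If it holds for the recommended trimming $t_T=\lf\log T\rf$, then it holds for every trimming. We prove this under a condition weaker than strong mixing, so that the original theorem for stationary errors is a special case. Some such condition is needed: we construct a bounded Bernoulli shift that satisfies Donsker's theorem, and for which the test rejects a true null hypothesis with probability tending to one. Since the method does not use Gaussianity, it also describes the statistic when the errors are heavy tailed or belong to no domain of attraction.

Section \ref{sec-main} contains the characterization and the counterexample. Errors without a Gaussian limit are treated in Section \ref{sec-ext}, and critical values in Section \ref{sec-crit}. The proofs are collected in Appendix \ref{sec-proofs}.

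\section{R\'enyi statistics, and the exact range of their null limit}\label{sec-main}

Let $X_t=\mu_t+e_t$, $1\le t\le T$. Throughout, $\{e_t,-\infty<t<\infty\}$ is a strictly stationary real sequence, which need not have a mean. The null hypothesis is $H_0:\mu_1=\dots=\mu_T$. Under the alternative $H_A$, the sequence $\mu_t$ has a single jump, of size $\Delta$, between $t^*$ and $t^*+1$. We write
$$
S(i,j)=\sum_{i<t\le j}e_t,\qquad S_k=S(0,k),\qquad M_n=\max_{1\le k\le n}|S_k|.
$$
We fix $\tau>1/2$ and study
\begin{equation}\label{D}
D_T=\max_{t_T\le t\le T-t_T}\left(\frac{T}{t(T-t)}\right)^{\tau}\left|\sum_{s=1}^tX_s-\frac tT\sum_{s=1}^TX_s\right|.
\end{equation}
The R\'enyi statistic is the case $\tau=1$, in which the quantity being maximized is the absolute difference of the two sample means. By a \emph{trimming sequence} we mean a sequence of positive integers with the following property.

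\begin{assumption}\label{as-t}
$t_T\to\infty$ and $t_T/T\to0$.
\end{assumption}

A trimming sequence is \emph{exhaustive} if it takes every sufficiently large integer value. Examples are $\lf\log T\rf$ and $\lf T^\beta\rf$, $0<\beta<1$. Let $W$ be a Wiener process, and let $\xi_1,\xi_2$ be independent copies of
$$
\xi=\sup_{u\ge1}u^{-\tau}|W(u)|\stackrel{\mathcal D}{=}\sup_{0<u\le1}u^{\tau-1}|W(u)|.
$$
Horv\'ath, Miller and Rice (2020, Theorem 2.1, and their supplement for general $\tau$) prove that under $H_0$
\begin{equation}\label{hmr}
t_T^{\tau-1/2}D_T\dto\sigma\max(\xi_1,\xi_2).
\end{equation}
Their hypothesis provides $\sigma>0$, $0<\kappa<1/2$ and independent Wiener processes $W_{T,1},W_{T,2}$ such that
\begin{equation}\label{appr}
\max_{1\le k\le T/2}\frac{|S_k-\sigma W_{T,1}(k)|+|S(T-k,T)-\sigma W_{T,2}(k)|}{k^{\kappa}}=O_P(1).
\end{equation}

We allow general norming constants $a_n>0$ in place of $n^{1/2}$, and put
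$$
R_T=t_T^{\tau}D_T/a_{t_T}.
$$

\begin{assumption}\label{as-a}
There are $C_0\ge1$ and $0<h_1\le h_2<\min(\tau,1)$ such that
$$
C_0^{-1}(m/n)^{h_1}\le a_m/a_n\le C_0(m/n)^{h_2}\quad\mbox{for all }m\ge n.
$$
\end{assumption}

For $a_n=n^{1/2}$ we take $h_1=h_2=1/2$. Every regularly varying sequence with index in $(0,\min(\tau,1))$ is allowed.

Dependence is measured only through functions that vary slowly on the scale $a_n$. For $x\in\mathbb R^m$ let
$$
\|x\|_n=\max_{1\le k\le m}\frac{|x_k|}{a_n\max(1,k/n)^{\tau}},
$$
and define
$$
\theta_n=\sup\Bigl|\cov\Bigl(F\bigl((S(-k,0))_{1\le k\le m}\bigr),\,G\bigl((S(\ell,\ell+k))_{1\le k\le m}\bigr)\Bigr)\Bigr|.
$$
The supremum is over $m\ge1$, $\ell\ge0$, and all $F,G:\mathbb R^m\to[0,1]$ that have Lipschitz constant at most 1 with respect to $\|\cdot\|_n$.

\begin{assumption}\label{as-d}
$\theta_n\to0$, as $n\to\infty$.
\end{assumption}

No rate is required. The next result shows how wide this class is.

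\begin{proposition}\label{prop}
Let Assumption \ref{as-a} hold. Each of the following implies Assumption \ref{as-d}.

(i) The errors are strongly mixing.

(ii) $e_t=f(\varepsilon_t,\varepsilon_{t-1},\dots)$ with independent, identically distributed $\varepsilon_t$, and $\sum_{t\ge1}|e_t-e_t^*|<\infty$ a.s. Here $e_t^*$ is obtained by replacing $(\varepsilon_s)_{s\le0}$ with an independent copy.

(iii) The approximation \eqref{appr} holds and $a_n=n^{1/2}$.
\end{proposition}

Part (ii) covers, for instance, all causal ARMA sequences with $E\log^+|\varepsilon_0|<\infty$. Our main result is the following.

\begin{theorem}\label{main}
Suppose that $H_0$ and Assumptions \ref{as-a} and \ref{as-d} hold.

(i) For every $\sigma>0$ the following statements are equivalent:
\begin{itemize}
\item[(a)] $R_T\dto\sigma\max(\xi_1,\xi_2)$ for every trimming sequence;
\item[(b)] $R_T\dto\sigma\max(\xi_1,\xi_2)$ for one exhaustive trimming sequence;
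\item[(c)] for some constant $c$, $(S_{\lf nu\rf}-c\lf nu\rf)/a_n\dto\sigma W(u)$ in $D[0,1]$.
\end{itemize}

(ii) Suppose that $R_T\dto\eta$ for one exhaustive trimming sequence, where $P\{\eta>0\}>0$ and
\begin{equation}\label{tail}
P\{\eta>x\}=o(x^{-1/h_1}),\quad\mbox{as }x\to\infty.
\end{equation}
Then (a)--(c) hold with some $\sigma>0$.
\end{theorem}

If $E|e_0|<\infty$, then $c=Ee_0$ by the ergodic theorem. Since \eqref{appr} implies (c), Proposition \ref{prop}(iii) shows that Theorem \ref{main} contains the result of Horv\'ath, Miller and Rice for stationary errors. Condition \eqref{appr} can also hold for nonstationary errors, which we do not treat. When $a_n=n^{1/2}$, every limit with finite variance satisfies \eqref{tail}.

\begin{rem}
For independent errors, \eqref{hmr} holds for every trimming sequence if and only if $\operatorname{var}(e_0)=\sigma^2$. In contrast, \eqref{appr} forces $E|e_0|^{1/\kappa}<\infty$ by the Borel--Cantelli lemma. Statement (a) holds with some norming as in Assumption \ref{as-a} if and only if $e_0$ is in the domain of attraction of the normal law.
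\end{rem}

\begin{rem}
Every invariance principle for stationary strongly mixing sequences now yields the R\'enyi limit. This applies to the theorem of Doukhan, Massart and Rio (1994). It also applies to that of Ibragimov (1975), which covers centered $\rho$-mixing errors with more than two moments and $a_n^2=ES_n^2\to\infty$, with no mixing rate. The ordinary central limit theorem is not enough: Giraudo and Voln\'y (2014) construct $\beta$-mixing errors with all moments finite that satisfy it, but not (c).
\end{rem}

One might guess that Assumption \ref{as-d} serves only to make the two ends of the sample independent. In fact, without it Donsker's theorem does not even determine the order of $D_T$.

\begin{theorem}\label{counter}
Let $\tau=1$ and $t_T=\lf\log T\rf$. There is a sequence $e_t=f(\varepsilon_t,\varepsilon_{t-1},\dots)$, with independent, identically distributed $\varepsilon_t$, such that $|e_t|\le2$, $Ee_t=0$ and $n^{-1/2}S_{\lf nu\rf}\dto W(u)$ in $D[0,1]$, while under $H_0$
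$$
t_T^{1/2}D_T\stackrel{P}{\to}\infty.
$$
\end{theorem}

\section{Extension to errors without a Gaussian limit}\label{sec-ext}

We now ask only that $a_n$ bounds the typical size of the partial sums.

\begin{assumption}\label{as-m}
There is an $x_0$ such that $P\{M_n\le x_0a_n\}\ge1/2$ for all $n$.
\end{assumption}

Let $F_n^+$ and $F_n^-$ be the distribution functions of
$$
Y_n^+=\sup_{k\ge n}\Bigl(\frac nk\Bigr)^{\tau}\frac{|S_k|}{a_n}\quad\mbox{and}\quad Y_n^-=\sup_{k\ge n}\Bigl(\frac nk\Bigr)^{\tau}\frac{|S(-k,0)|}{a_n}.
$$

\begin{theorem}\label{general}
Suppose that $H_0$ and Assumptions \ref{as-a} and \ref{as-d} hold.

(i) The following are equivalent: $R_T=O_P(1)$ for every trimming sequence; $R_T=O_P(1)$ for one exhaustive trimming sequence; Assumption \ref{as-m} holds after a suitable constant is subtracted from the errors.

(ii) Under Assumption \ref{as-m} we have
\begin{equation}\label{HR}
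Y_n^+=O_P(1)\quad\mbox{and}\quad Y_n^-=O_P(1).
\end{equation}
Moreover, for every trimming sequence, the L\'evy distance between the distribution function of $R_T$ and the product $F^+_{t_T}F^-_{t_T}$ tends to zero.
\end{theorem}

Thus any limit of $R_T$ along one exhaustive trimming sequence is the limit along all trimming sequences. The bound \eqref{HR} takes the place of the H\'ajek--R\'enyi inequality, and it is the key to Theorem \ref{main}. It shows, for example, that a stationary strongly mixing sequence with $M_n=O_P(n^{1/2})$ satisfies $S_k=o(k^\tau)$ a.s.\ for every $\tau>1/2$.

\begin{theorem}\label{levy}
Suppose that $H_0$ and Assumptions \ref{as-t}--\ref{as-d} hold, and that $S_{\lf nu\rf}/a_n$ converges in distribution to a L\'evy process $L$ in the $M_1$ topology of $D[0,\infty)$. Then $\xi_L=\sup_{u\ge1}u^{-\tau}|L(u)|$ is finite a.s., and $R_T$ converges in distribution to the maximum of two independent copies of $\xi_L$.
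\end{theorem}

For $\tau=1$ this includes centered independent errors in the domain of attraction of a stable law with index in $(1,2)$; see Skorokhod (1957). For stable $M_1$ limits of dependent sequences, see Basrak, Krizmani\'c and Segers (2012).

\begin{rem}
Condition \eqref{tail} cannot be relaxed from $o$ to $O$. Let $\tau=1$, $a_n=n^{1/2}$ and $e_t=g_t-g_{t-1}$, where the $g_t$ are independent and $P\{g_t>x\}=x^{-2}$ for $x\ge1$. Assumptions \ref{as-d} and \ref{as-m} hold, and for $x>0$
$$
\lim_{n\to\infty}F_n^\pm(x)=\lim_{n\to\infty}\prod_{k\ge n}\Bigl(1-\frac n{x^2k^2}\Bigr)=e^{-1/x^2}.
$$
By Theorem \ref{general}, $t_T^{1/2}D_T$ has the limiting distribution function $e^{-2/x^2}$.
\end{rem}

\section{Implementation: critical values without a limit distribution}\label{sec-crit}

In applications neither $a_n$ nor $F_n^\pm$ is known. Theorem \ref{general} shows that the null distribution of $D_T$ depends asymptotically on $t_T$ only, and not on $T$. It can therefore be estimated from subsamples with the \emph{same} trimming, and no rescaling is needed. The idea of subsampling is that of Politis and Romano (1994). Andrews (2003) used moving windows in a similar way for an end-of-sample change at a known date.

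\begin{assumption}\label{as-b}
The integers $b=b_T$ satisfy $b/t_T\to\infty$ and $b/T\to0$.
\end{assumption}

For $0\le i\le T-b$, evaluate the quantity maximized in \eqref{D} on the sample $X_{i+1},\dots,X_{i+b}$, with $b$ in place of $T$. Let $D_i'$ be its maximum over $t_T\le t\le b/2$, and $D_i''$ its maximum over $b/2\le t\le b-t_T$. Let $\hat F'$ and $\hat F''$ be the empirical distribution functions of the $D_i'$ and of the $D_i''$. For $0<\alpha<1$ define
$$
\hat F=\hat F'\hat F''\quad\mbox{and}\quad\hat c_\alpha=\inf\{x:\hat F(x)\ge1-\alpha\}.
$$
The last assumption says that $a_n$ is not too large.

\begin{assumption}\label{as-n}
No subsequence of $S_n/a_n$ converges in distribution to a constant.
\end{assumption}

\begin{theorem}\label{test}
Let Assumptions \ref{as-t}--\ref{as-d}, \ref{as-m}, \ref{as-b} and \ref{as-n} hold.

(i) Under $H_0$,
$$
\sup_x|\hat F(x)-P\{D_T\le x\}|\stackrel{P}{\to}0\quad\mbox{and}\quad P\{D_T>\hat c_\alpha\}\to\alpha.
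$$

(ii) Under $H_A$, if $\min(t^*,T-t^*,t_T)|\Delta|/a_{t_T}\to\infty$, then $P\{D_T>\hat c_\alpha\}\to1$.
\end{theorem}

For $a_n=n^{1/2}$, the condition in (ii) is Condition 4.2 of Horv\'ath, Miller and Rice (2020). The same procedure serves in the Gaussian and the stable case. It also applies, with $\tau=1$ and $a_n=n^{1/p}$, to centered independent errors for which $x^pP\{|e_0|>x\}$ stays between two positive constants for large $x$, where $1<p<2$. Such errors need not belong to any domain of attraction.

\appendix

\section{Proofs of the main results}\label{sec-proofs}

\subsection{Proof of Theorem \ref{main}}

In this subsection $H_0$ and Assumptions \ref{as-a} and \ref{as-d} are in force, and $K\ge1$ denotes an integer. Subtracting a constant from the errors changes neither $D_T$ nor $\theta_n$.

For $\Lambda\ge1$, a \emph{$\Lambda$-functional} of the block $(i,j]$ is a variable
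$$
\phi\bigl(S(i,i+1)/a_n,\dots,S(i,j)/a_n\bigr),
$$
where $\phi$ takes values in $[0,1]$ and has Lipschitz constant at most $\Lambda$ in the maximum norm.

\begin{lemma}\label{l-block}
(i) The covariance of two $\Lambda$-functionals of disjoint blocks, each of length at most $Kn$, is at most $(2\Lambda K^\tau)^2\theta_n$ in absolute value.

(ii) Fix $r$, $K$ and $\Lambda$. If $\zeta_1,\dots,\zeta_r$ are $\Lambda$-functionals of disjoint blocks in $(0,Kn]$, then $E\prod_i\zeta_i-\prod_iE\zeta_i\to0$, as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $(i,j]$ be the earlier block. Its partial sums are differences of backward sums from $j$, since $S(i,t)=S(i,j)-S(t,j)$. Also, $\max_{k\le Kn}|x_k|/a_n\le K^\tau\|x\|_n$. After division by $2\Lambda K^\tau$, both functionals are therefore admissible in the definition of $\theta_n$, and (i) follows by stationarity.

For (ii), order the blocks in time. The product $\zeta_1\cdots\zeta_{r-1}$ is a $2r\Lambda$-functional of a block that precedes the last one. Now use (i) and induction.
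\end{proof}

The next two lemmas prove \eqref{HR}. Let $\omega(i,j)=\max_{i\le s\le t\le j}|S(s,t)|$. For integers $n,r\ge1$ define
$$
U^+_{n,r}=\max_{n\le k\le rn}\Bigl(\frac nk\Bigr)^\tau\frac{\omega(0,k)}{a_n},\qquad
U^-_{n,r}=\max_{n\le k\le rn}\Bigl(\frac nk\Bigr)^\tau\frac{\omega(-k,0)}{a_n},
$$
and $U_{n,r}=\max(U^+_{n,r},U^-_{n,r})$. Put $B=4C_0$, so that $a_{4n}\le Ba_n$.

The first lemma uses no dependence assumption. It says that, after a change of scale, a large oscillation on one prescribed side of the origin is nearly as likely as a large oscillation on either side. The counting argument is related to covering proofs of the maximal ergodic theorem, such as that of Wiener (1939).

\begin{lemma}\label{l-cover}
For all $n,r\ge1$, $y>0$ and both choices of sign,
$$
P\{U^\pm_{4n,r}>y\}\ge\tfrac34P\{U_{n,r}>By\}.
$$
\end{lemma}

\begin{proof}
All intervals in this proof are intervals of integers. Call $[i,i+k]$ \emph{large} if $n\le k\le rn$ and $\omega(i,i+k)>Bya_n(k/n)^\tau$. Let $\mathcal A$ be the set of endpoints of large intervals. Let $\mathcal B$ be the set of $s$ for which $U^+_{4n,r}$, computed from the shifted errors $(e_{s+t})_t$, exceeds $y$. For every $s$, stationarity gives
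$$
P\{s\in\mathcal A\}=P\{U_{n,r}>By\}\quad\mbox{and}\quad P\{s\in\mathcal B\}=P\{U^+_{4n,r}>y\}.
$$
If $[i,i+k]$ is large and $s\in[i-3k,i]$, then $[s,s+4k]$ contains $[i,i+k]$. Hence $\omega(s,s+4k)>ya_{4n}(4k/(4n))^\tau$, and so $[i-3k,i]\subset\mathcal B$.

For each point of $\mathcal A\cap[1,m]$ choose a large interval $[i,i+k]$ that has this point as an endpoint. The union of the associated intervals $[i-3k,i]$ lies in $\mathcal B\cap[1-4rn,m]$. Split this union into maximal runs of consecutive integers, and extend each run of $\ell$ integers to the right by $\lf\ell/3\rf$ further integers. A run containing $[i-3k,i]$ has $\ell>3k$, so its extension contains both $i$ and $i+k$. Therefore
$$
\#(\mathcal A\cap[1,m])\le\tfrac43\,\#(\mathcal B\cap[1-4rn,m]).
$$
Take expectations, divide by $m$ and let $m\to\infty$. This proves the bound for $U^+_{4n,r}$. The bound for $U^-_{4n,r}$ follows by reversing time.
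\end{proof}

The two sides of the origin are almost independent, so combining them nearly doubles a small probability. This outweighs the factor $3/4$, and the surplus lets us add one range of scales after another without accumulating error.

\begin{lemma}\label{l-HR}
If $M_n=O_P(a_n)$, then \eqref{HR} holds.
\end{lemma}

\begin{proof}
As functions of the forward and backward sums from 0, respectively, $U^+_{n,r}$ and $U^-_{n,r}$ have Lipschitz constant at most 2 with respect to $\|\cdot\|_n$, whatever $r$ is. Let $x\ge2$. Let $\phi$ equal 1 on $[0,x]$, vanish on $[2x,\infty)$, and be linear in between. Then $\phi(U^\pm_{4n,r})$ are admissible in the definition of $\theta_{4n}$, and so
\begin{align*}
P\{U_{4n,r}\le x\}&\le E\phi(U^+_{4n,r})\phi(U^-_{4n,r})\\
&\le P\{U^+_{4n,r}\le2x\}P\{U^-_{4n,r}\le2x\}+\theta_{4n}.
\end{align*}
With Lemma \ref{l-cover} we obtain
\begin{equation}\label{gain}
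P\{U_{4n,r}>x\}\ge1-\bigl(1-\tfrac34P\{U_{n,r}>2Bx\}\bigr)^2-\theta_{4n}.
\end{equation}
Fix $0<\delta\le1/4$, and choose $n_0$ such that $\theta_n\le\delta/10$ for $n\ge n_0$. Since $1-(1-3\delta/4)^2-\delta/10>5\delta/4$, \eqref{gain} shows that for all $n\ge n_0$, $r\ge1$ and $x\ge2$,
\begin{equation}\label{step}
P\{U_{4n,r}>x\}\le5\delta/4\quad\mbox{implies}\quad P\{U_{n,r}>2Bx\}<\delta.
\end{equation}

As $h_2<\tau$, there is an integer $q\ge2$ with $C_0q^{h_2-\tau}\le1/(2B)$. Both $\omega(0,qn)$ and $\omega(-qn,0)$ are $O_P(a_n)$. We can therefore fix $x\ge2$ such that $P\{U_{n,q}>x\}\le\delta/4$ for all $n$. We claim that
\begin{equation}\label{ind}
P\{U_{n,q^j}>x\}\le5\delta/4\quad\mbox{for all }n\ge n_0\mbox{ and }j\ge1.
\end{equation}
This is true for $j=1$. Assume it for some $j$ and all $n\ge n_0$. Using it at $4qn$, we get from \eqref{step} that $P\{U_{qn,q^j}>2Bx\}<\delta$. Furthermore,
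$$
U_{n,q^{j+1}}=\max\Bigl(U_{n,q},\;q^{-\tau}\frac{a_{qn}}{a_n}U_{qn,q^j}\Bigr)\le\max\Bigl(U_{n,q},\;\frac{U_{qn,q^j}}{2B}\Bigr).
$$
Thus $P\{U_{n,q^{j+1}}>x\}\le\delta/4+\delta$, which proves \eqref{ind}. Letting $j\to\infty$ gives $P\{Y_n^\pm>x\}\le5\delta/4$ for $n\ge n_0$.
\end{proof}

Let $Y^\pm_{n,K}$ and $\Gamma^\pm_{n,K}$ be defined as $Y_n^\pm$, with $k$ restricted to $n\le k\le Kn$ and to $k\ge Kn$, respectively. Then $Y_n^\pm=\max(Y^\pm_{n,K},\Gamma^\pm_{n,K})$ and $\Gamma^\pm_{n,K}\le C_0K^{h_2-\tau}Y^\pm_{Kn}$. If $M_n=O_P(a_n)$, Lemma \ref{l-HR} yields
\begin{equation}\label{loc}
\lim_{K\to\infty}\limsup_{n\to\infty}P\{\Gamma^\pm_{n,K}>\epsilon\}=0\quad\mbox{for all }\epsilon>0.
\end{equation}

With $n=t_T$ we have $R_T=\max(R'_{n,T},R''_{n,T})$, where
$$
R'_{n,T}=\max_{n\le k\le T/2}\Bigl(\frac nk\Bigr)^\tau\Bigl(1-\frac kT\Bigr)^{-\tau}\frac{|S_k-kS_T/T|}{a_n},
$$
and $R''_{n,T}$ is the same expression with $S(T-k,T)$ in place of $S_k$. Let $\tilde Y_{n,K}$ be $Y^-_{n,K}$ computed from the shifted errors $(e_{T+t})_t$.

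\begin{lemma}\label{l-ends}
Let $M_n=O_P(a_n)$, and consider any sequence of pairs $(n,T)$ with $n\to\infty$ and $T/n\to\infty$. For every $\epsilon>0$,
\begin{equation}\label{ends}
\lim_{K\to\infty}\limsup P\bigl\{|R'_{n,T}-Y^+_{n,K}|+|R''_{n,T}-\tilde Y_{n,K}|>\epsilon\bigr\}=0.
\end{equation}
If $Y_n^\pm\dto\eta^\pm$ along this sequence, then $(R'_{n,T},R''_{n,T})\dto(\eta^+,\eta^-)$, where the two components are independent.
\end{lemma}

\begin{proof}
For $n\le k\le T$ we have $(n/k)^\tau k/T\le(n/T)^{\min(\tau,1)}$. Hence, once $2Kn\le T$,
\begin{align*}
|R'_{n,T}-Y^+_{n,K}|\le{}&\bigl((1-Kn/T)^{-\tau}-1\bigr)Y_n^++2^\tau\Gamma^+_{n,K}\\
&+2^\tau(n/T)^{\min(\tau,1)}|S_T|/a_n.
\end{align*}
The first term is $o_P(1)$ for fixed $K$, and the second is controlled by \eqref{loc}. The third is $O_P((n/T)^{\min(\tau,1)-h_2})=o_P(1)$. The other end is treated in the same way, and \eqref{ends} follows.

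Let $f_1,f_2$ be Lipschitz functions with values in $[0,1]$. Then $f_1(Y^+_{n,K})$ and $f_2(\tilde Y_{n,K})$ are $\Lambda$-functionals of the disjoint blocks $(0,Kn]$ and $(T-Kn,T]$, with $\Lambda$ not depending on $n$. Their covariance tends to zero by Lemma \ref{l-block}(i). Letting $K\to\infty$ and using \eqref{loc} and \eqref{ends}, we find
$$
Ef_1(R'_{n,T})f_2(R''_{n,T})-Ef_1(Y_n^+)\,Ef_2(Y_n^-)\to0.
$$
This gives the second assertion.
\end{proof}

Put $Z_n(u)=S_{\lf nu\rf}/a_n$, $u\ge0$.

\begin{lemma}\label{l-levy}
Let $M_n=O_P(a_n)$. Suppose that along a subsequence $Z_n$ converges in distribution to a L\'evy process $L$ in the $M_1$ topology of $D[0,\infty)$. Then $\xi_L<\infty$ a.s., and $Y_n^\pm\dto\xi_L$ along that subsequence.
\end{lemma}

\begin{proof}
Let $K\ge2$. We have $Y^+_{n,K}=\sup_{1\le u\le K}u^{-\tau}|Z_n(u)|$. By stationarity, $Y^-_{n,K}$ is distributed as
$$
(1+O(1/n))\sup_{0\le v\le K-1}(K-v)^{-\tau}|Z_n(K)-Z_n(v)|.
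$$
Convergence in $M_1$ implies pointwise convergence at continuity points of the limit. It also implies Hausdorff convergence of the completed graphs over intervals whose endpoints are continuity points; see Whitt (2002, Chapter 12). As $L$ has no fixed discontinuities, both suprema are continuous functionals at almost every path of $L$.

The process $L(K)-L((K-u)-)$, $0\le u\le K$, has the same law as $L$ on $[0,K]$. Hence both $Y^+_{n,K}$ and $Y^-_{n,K}$ converge in distribution to $\sup_{1\le u\le K}u^{-\tau}|L(u)|$. These limits increase to $\xi_L$, and they are tight in $K$ by Lemma \ref{l-HR}. So $\xi_L$ is finite, and \eqref{loc} completes the proof.
\end{proof}

\begin{lemma}\label{l-tight}
Suppose that $M_n=O_P(a_n)$ and that
\begin{equation}\label{tight}
\lim_{j\to\infty}\limsup_{n\to\infty}jP\{M_{\lceil n/j\rceil}>\epsilon a_n\}=0\quad\mbox{for all }\epsilon>0.
\end{equation}
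Then every subsequence has a further subsequence along which $Z_n\dto sW$ in $D[0,\infty)$, with some $s\ge0$.
\end{lemma}

\begin{proof}
We argue as in Billingsley (1968, Theorem 8.4). Cover $(0,Kn]$ by $Kj$ blocks of length $\lceil n/j\rceil$. For large $n$,
$$
P\Bigl\{\sup_{u,v\le K,\;|u-v|\le1/(2j)}|Z_n(u)-Z_n(v)|>3\epsilon\Bigr\}\le KjP\{M_{\lceil n/j\rceil}>\epsilon a_n\}.
$$
Thus $Z_n$ is tight, and every subsequential limit $Z$ has continuous paths. The increments of $Z$ are stationary, and they are independent by Lemma \ref{l-block}(ii). Consequently $Z(u)=sW(u)+\lambda u$ with constants $s\ge0$ and $\lambda$. Since $|Z_n(K)|\le C_0K^{h_2}M_{Kn}/a_{Kn}$, the variables $K^{-h_2}Z(K)$, $K\ge1$, are tight. As $h_2<1$, this forces $\lambda=0$.
\end{proof}

The last lemma recovers the size of the partial sums from that of the statistic.

\begin{lemma}\label{l-center}
If $R_T=O_P(1)$ for one exhaustive trimming sequence, then there is a constant $c$ such that $\max_{k\le n}|S_k-ck|=O_P(a_n)$.
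\end{lemma}

\begin{proof}
For each large $n$ choose $T_n$ with $t_{T_n}=n$. Then $T_n/n\to\infty$, and
$$
\max_{n\le k\le2n}|S_k-kS_{T_n}/T_n|\le2^\tau a_nR_{T_n}.
$$
Using the case $k=n$ to eliminate $S_{T_n}/T_n$, we get
\begin{equation}\label{bridge}
\max_{n\le k\le2n}|S_k-kS_n/n|=O_P(a_n).
\end{equation}
In particular, $S_n-S(n,2n)=O_P(a_n)$.

Let $nc_n$ be a median of $S_n$. We adapt the classical symmetrization inequality. Let $\phi(u)=\min(1,\max(u,0))$, and apply Lemma \ref{l-block}(i) to
$$
\phi\bigl((S_n-nc_n)/a_n-x\bigr)\quad\mbox{and}\quad1-\phi\bigl((S(n,2n)-nc_n)/a_n\bigr).
$$
This gives
$$
\tfrac12P\{S_n-nc_n\ge(x+1)a_n\}\le P\{S_n-S(n,2n)>(x-1)a_n\}+4\theta_n.
$$
The lower tail is bounded in the same way, so $S_n-nc_n=O_P(a_n)$. By \eqref{bridge},
\begin{equation}\label{cn}
\max_{n\le k\le2n}|S_k-kc_n|=O_P(a_n).
\end{equation}
Since $kc_k$ is a median of $S_k$, \eqref{cn} implies $\max_{n\le k\le2n}|c_k-c_n|=O(a_n/n)$. As $h_2<1$, we have $\sum_{j\ge0}a_{2^jn}/(2^jn)=O(a_n/n)=o(1)$. Therefore $c_n$ converges to some $c$, and $c_n-c=O(a_n/n)$. So \eqref{cn} remains true with $c$ in place of $c_n$. Finally, $\max_{k\le n}|S_k-ck|$ has the same distribution as $\max_{k\le n}|S_{n+k}-S_n-ck|$.
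\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (c), and subtract $c$ from the errors. Then $M_n=O_P(a_n)$. Also \eqref{tight} holds, because $jP\{\sigma\sup_{u\le1/j}|W(u)|\ge\epsilon\}\to0$. In Lemma \ref{l-tight} the only possible value of $s$ is $\sigma$, so $Z_n\dto\sigma W$ in $D[0,\infty)$. Lemmas \ref{l-levy} and \ref{l-ends} now give (a).

Clearly (a) implies (b). The variable $\xi$ is an a.s.\ finite supremum of a Gaussian process, so it has all moments. Thus (b) implies the hypothesis of (ii). It remains to show that this hypothesis implies (c), with a $\sigma>0$ for which $\eta$ is distributed as $\sigma\max(\xi_1,\xi_2)$.

By Lemma \ref{l-center} we may subtract a constant from the errors and assume $M_n=O_P(a_n)$. With $T_n$ as in that lemma, $nS_{T_n}/T_n=o_P(a_n)$. Hence
$$
\frac{M_n}{a_n}\stackrel{\mathcal D}{=}\max_{k\le n}\frac{|S_{n+k}-S_n|}{a_n}\le(1+2^\tau)R_{T_n}+o_P(1).
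$$
It follows from \eqref{tail} that
$$
\limsup_{n\to\infty}P\{M_n>xa_n\}\le P\{(1+2^\tau)\eta\ge x\}=o(x^{-1/h_1}).
$$
For large $n$ we have $a_n\ge C_0^{-1}(j/2)^{h_1}a_{\lceil n/j\rceil}$, and \eqref{tight} follows.

By Lemma \ref{l-tight}, every subsequence has a further subsequence along which $Z_n\dto sW$. Along it, $R_{T_n}\dto s\max(\xi_1,\xi_2)$ by Lemmas \ref{l-levy} and \ref{l-ends}. Thus $\eta$ is distributed as $s\max(\xi_1,\xi_2)$. The number $s=E\eta/E\max(\xi_1,\xi_2)$ is positive and does not depend on the subsequence. This proves (c) with $\sigma=s$.
\end{proof}

\subsection{Proofs of Proposition \ref{prop} and Theorem \ref{counter}}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $F$ and $G$ denote the two random variables in the definition of $\theta_n$. Replacing $G$ by another variable $G^*$ changes the covariance by at most $E|G-G^*|$, and likewise for $F$. Note that $a_n\to\infty$.

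(i) Let $\alpha(r)$ be the strong mixing coefficients. Obtain $G^*$ by setting $e_{\ell+1},\dots,e_{\ell+r}$ equal to zero. Then $|\cov(F,G^*)|\le4\alpha(r)$, and so
$$
\theta_n\le4\alpha(r)+E\min(1,M_r/a_n).
$$
Let $n\to\infty$ and then $r\to\infty$.

(ii) Compute $G^*$ from the $e_t^*$. It is independent of $F$, and hence
$$
\theta_n\le E\min\Bigl(1,\;a_n^{-1}\sum_{t\ge1}|e_t-e_t^*|\Bigr)\to0.
$$

(iii) Let $Q_T$ denote the left side of \eqref{appr}. Then
$$
\max_{Kn\le k\le T/2}\Bigl(\frac nk\Bigr)^\tau\frac{|S_k|}{n^{1/2}}\le n^{\kappa-1/2}Q_T+\sigma\sup_{u\ge Kn}\Bigl(\frac nu\Bigr)^\tau\frac{|W_{T,1}(u)|}{n^{1/2}}.
$$
The last supremum is distributed as $K^{1/2-\tau}\xi$. Letting $T\to\infty$, and treating the backward sums in the same way, we obtain \eqref{loc}. We may therefore set all coordinates with $k>Kn$ equal to zero in $F$ and $G$. The resulting error vanishes, uniformly in $F,G,m$ and $\ell$, as $n\to\infty$ and then $K\to\infty$.

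Now shift time by $Kn$ and apply \eqref{appr} with $T=2Kn+\ell$. The remaining arguments of $F$ differ from increments of $\sigma W_{T,1}$ by at most $2(Kn)^\kappa Q_T$. The same holds for $G$ and $\sigma W_{T,2}$. This bound is $o_P(n^{1/2})$ uniformly in $\ell$, and the two Wiener processes are independent. Hence $\theta_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}]
For $j\ge2$ put
$$
m_j=2^{3^j},\qquad v_j=m_j/j,\qquad p_j=1/(jm_j^2).
$$
Let $\delta_t$ be symmetric random signs, and let $I_{j,t}$ be Bernoulli variables with mean $p_j$, all independent. Whenever $I_{j,s}=1$, we create the $m_j$ \emph{tents of type $j$}
$$
t\mapsto\max(0,\;v_j-|t-s-im_j|),\qquad1\le i\le m_j.
$$
They vanish for $t\le s$. Let $g_t\ge0$ be the supremum of all tents at time $t$.

Let $\pi_j(N)$ be the probability that some tent of type $j$ is positive somewhere on $[0,N]$. Counting the possible centers, and then the possible values of $s$, gives
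\begin{equation}\label{pi}
\pi_j(N)\le p_jm_j(N+3v_j)\le\frac N{m_j}+\frac3{j^2},\qquad\pi_j(N)\le p_j(N+2m_j^2).
\end{equation}
In particular $\sum_j\pi_j(0)<\infty$, so $g_t$ is finite a.s. Every tent has Lipschitz constant 1, so $|g_t-g_{t-1}|\le1$. Define
$$
e_t=\delta_t+g_t-g_{t-1}.
$$
Then $|e_t|\le2$, and $e_t$ has the required form with $\varepsilon_t=(\delta_t,(I_{j,t})_{j\ge2})$.

For large $N$ choose $j$ with $m_{j-1}^2<N\le m_j^2$. Tents of type less than $j$ have height at most $N^{1/2}/(j-1)$. Since $m_{i+1}=m_i^3$, \eqref{pi} yields
$$
\sum_{i\ge j}\pi_i(N)\le\frac3j+\sum_{i>j}\Bigl(\frac{m_j^2}{m_i}+\frac3{i^2}\Bigr)\to0.
$$
Therefore $\max_{0\le t\le N}g_t=o_P(N^{1/2})$, and Donsker's theorem passes from $\delta_t$ to $e_t$. As $S_N/N$ is bounded and tends to zero in probability, $Ee_0=0$.

Let $A_j$ be the event that $I_{j,s}=1$ for some $-m_j^2/2\le s\le0$. These events are independent, and $1-P(A_j)\le e^{-1/(2j)}$. On $A_j$ some tent of type $j$ is centered at a point $k\in[m_j,2m_j]$, and there $g_k/k\ge1/(2j)$.

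Put $n=\lf\log T\rf$. The indices $j$ with $n\le m_j\le T/4$ are those with
$$
\log_3\log_2n\le j\le\log_3\log_2(T/4)=\log_3n+O(1).
$$
The sum of $1/j$ over this range tends to infinity. So with probability tending to one, $A_j$ occurs for such a $j$, and then $\max_{n\le k\le T/2}g_k/k\ge1/(4\log n)$. By the H\'ajek--R\'enyi inequality, $\sup_{k\ge n}|\delta_1+\dots+\delta_k|/k=O_P(n^{-1/2})$. Also $g_0/n$ and $S_T/T$ are $o_P(n^{-1/2})$. Hence, with probability tending to one,
$$
D_T\ge\max_{n\le k\le T/2}\Bigl|\frac{S_k}k-\frac{S_T}T\Bigr|\ge\frac1{4\log n}-O_P(n^{-1/2}),
$$
which proves the theorem.
\end{proof}

\subsection{Proofs of Theorems \ref{general} and \ref{levy}}

\begin{lemma}\label{l-median}
Assumptions \ref{as-a}, \ref{as-d} and \ref{as-m} imply $M_n=O_P(a_n)$.
\end{lemma}

\begin{proof}
Fix $j\ge1$ and put $y_j=2x_0C_0j$. If $M_{jn}\le x_0a_{jn}$, then $\max_{k\le n}|S(in,in+k)|\le y_ja_n$ for all $0\le i<j$. Let $\phi$ equal 1 on $[0,y_j]$, vanish on $[y_j+1,\infty)$, and be linear in between. By Lemma \ref{l-block}(ii),
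$$
\tfrac12\le\bigl(E\phi(M_n/a_n)\bigr)^j+o(1)\le P\{M_n\le(y_j+1)a_n\}^j+o(1).
$$
Thus $\liminf_nP\{M_n\le(y_j+1)a_n\}\ge2^{-1/j}$ for every $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Under Assumption \ref{as-m}, Lemmas \ref{l-median} and \ref{l-HR} give \eqref{HR}. Hence every subsequence of sample sizes has a further subsequence along which $F^\pm_{t_T}$ converge weakly to distribution functions $F^\pm$. Along it, $F^+_{t_T}F^-_{t_T}$ converges weakly to $F^+F^-$. By Lemma \ref{l-ends}, so does the distribution function of $R_T$. This proves (ii), and shows that $R_T=O_P(1)$ for every trimming sequence. The remaining implication in (i) is Lemma \ref{l-center}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{levy}]
The assumed convergence implies $M_n=O_P(a_n)$. Apply Lemmas \ref{l-levy} and \ref{l-ends}.
\end{proof}

\subsection{Proof of Theorem \ref{test}}

We use the following case of the Kolmogorov--Rogozin inequality; see Rogozin (1961). If every atom of a probability law has mass at most $1-\beta$, where $\beta>0$, then every atom of its $j$-fold convolution has mass at most $C(\beta j)^{-1/2}$. The constant $C$ is absolute.

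\begin{lemma}\label{l-cont}
Under Assumptions \ref{as-a}, \ref{as-d}, \ref{as-m} and \ref{as-n}, all subsequential weak limits of $F_n^+$ and of $F_n^-$ are continuous.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of subsequential limit laws of $S_n/a_n$. It is compact by Lemma \ref{l-median}, and it contains no point mass. The mass of the largest atom is upper semicontinuous under weak convergence. It is therefore at most $1-\beta$ on $\mathcal K$, for some $\beta>0$.

Fix $j$. Up to a term $o_P(a_n)$, $S_n$ is the sum over $j$ blocks of length $\lf n/j\rf$. The ratio $a_{\lf n/j\rf}/a_n$ stays between two positive constants. By Lemma \ref{l-block}(ii), every law in $\mathcal K$ is thus the $j$-fold convolution of a rescaled law in $\mathcal K$. As $j$ is arbitrary, the laws in $\mathcal K$ have no atoms.

Fix $y>0$ and $K$, and put
$$
V_n^\pm=\pm\frac{S_n}{a_n}+\max_{n\le k\le Kn}\Bigl(\pm\frac{S(n,k)}{a_n}-y\Bigl(\frac kn\Bigr)^\tau\Bigr).
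$$
The two summands are tight, and they are asymptotically independent by Lemma \ref{l-block}(i). So no subsequential limit of $V_n^\pm$ has an atom. If $|Y^+_{n,K}-y|\le\epsilon$, then $\min(|V_n^+|,|V_n^-|)\le\epsilon K^\tau$. Consequently
$$
\lim_{\epsilon\to0}\limsup_{n\to\infty}P\{|Y^+_{n,K}-y|\le\epsilon\}=0.
$$
If $|Y_n^+-y|\le\epsilon<y/2$, then $Y_n^+=Y^+_{n,K}$ or $\Gamma^+_{n,K}>y/2$. By \eqref{loc}, no subsequential limit of $Y_n^+$ has an atom at $y$. There is no atom at zero either, since $Y_n^+\ge|S_n|/a_n$. The argument for $Y_n^-$ is the same with time reversed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
Write $n=t_T$. By Lemma \ref{l-median}, $M_n=O_P(a_n)$. It suffices to argue along a subsequence on which $F_n^\pm$ converge weakly to distribution functions $F^\pm$. These are continuous by Lemma \ref{l-cont}. Put $F=F^+F^-$.

(i) Let $f$ be a Lipschitz function with values in $[0,1]$. Let $\zeta_i$ be $f(Y^+_{n,K})$ computed from the shifted errors $(e_{i+t})_t$. By stationarity and \eqref{ends}, applied to the pairs $(n,b)$,
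$$
\lim_{K\to\infty}\limsup_{T\to\infty}\max_iE|f(n^\tau D_i'/a_n)-\zeta_i|=0.
$$
For fixed $K$, Lemma \ref{l-block}(i) shows that the average of $\zeta_0,\dots,\zeta_{T-b}$ has variance $O(\theta_n+n/T)$. Together with \eqref{loc}, this gives
$$
\frac1{T-b+1}\sum_{i=0}^{T-b}f(n^\tau D_i'/a_n)\stackrel{P}{\to}\int f\,dF^+.
$$
The same holds for $D_i''$ and $F^-$. Since the limits are continuous,
\begin{equation}\label{unif}
\sup_x|\hat F(xa_n/n^\tau)-F(x)|\stackrel{P}{\to}0.
\end{equation}
By Lemma \ref{l-ends}, the distribution function of $R_T$ also converges uniformly to $F$. This proves the first assertion.

Moreover, $\hat F(D_T-)=F(R_T)+o_P(1)$ converges in distribution to a uniform variable on $(0,1)$. The second assertion follows from the inclusions
$$
\{\hat F(D_T-)>1-\alpha\}\subset\{D_T>\hat c_\alpha\}\subset\{\hat F(D_T-)\ge1-\alpha\}.
$$

(ii) The change affects $D_i'$ and $D_i''$ for fewer than $b$ values of $i$. Hence \eqref{unif} remains true, and $n^\tau\hat c_\alpha/a_n=O_P(1)$. If $t^*\le T/2$, then
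\begin{align*}
\Bigl|\sum_{s=1}^n\mu_s-\frac nT\sum_{s=1}^T\mu_s\Bigr|&=|\Delta|\min(n,t^*)\Bigl(1-\frac{\max(n,t^*)}T\Bigr)\\
&\ge\tfrac12|\Delta|\min(n,t^*).
\end{align*}
Taking $t=n$ in \eqref{D}, we obtain $R_T\ge|\Delta|\min(n,t^*)/(2a_n)-O_P(1)$, which tends to infinity in probability. If $t^*>T/2$, take $t=T-n$ instead.
\end{proof}

\end{document}
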